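\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bm\epsilon}
\newcommand{\avg}{\bar\epsilon}
\newcommand{\bx}{\bm x}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\mathbb P\{#1\}}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Tl}{T_{\mathrm{lin}}}

\title{Minimax Rates for Empirical Mean and Frequency Estimation\\ under Arbitrary Privacy Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous Differential Privacy lets every user choose a privacy level.
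Chaudhuri and Courtade posed eight minimax problems in this model: estimating the empirical mean or the empirical frequencies of a worst-case dataset, with or without a random permutation of the data, under PAC or mean-squared error.
Their upper and lower bounds match only for some of these problems, and only in restricted regimes.
We give explicit formulas for all eight rates, up to universal constants, with no assumption on the privacy demands.
For frequency estimation over $k$ bins on a permuted dataset, the optimal rate requires a new mechanism.
We show that a weighted histogram with Laplace noise can lose a factor of order $\log k/\log\log k$, however the weights are chosen, and we remove this loss with a two-stage mechanism that picks the weights separately for each bin.
\end{abstract}

\section{Introduction}

Averages and histograms are the most common statistics released under Differential Privacy (DP) \cite{DMNS}.
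When all $n$ users ask for the same level $\eps\le1$, their cost is well understood: a histogram over $k$ bins can be released with $\ell_\infty$ error of order $\min\{1,\log(k)/(n\eps)\}$, and no mechanism does better.

When users ask for different levels, the server has more to decide.
It can add less noise by relying on the permissive users, but those users may not represent the dataset.
How much this matters depends on how the data are related to the demands.
Chaudhuri and Courtade \cite{CC} proposed two models of this relation.
In the \emph{correlated} setting an adversary assigns a datapoint to each user.
In the \emph{weakly-correlated} setting the adversary picks the datapoints, which are then dealt to the users at random.
This paper determines the minimax error in both.

\subsection{Our Contribution and Problem Description}

Two statistics, two settings and two error metrics give eight minimax rates.
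The mechanisms of \cite{CC}, HPM for means and HPF for frequencies, add Laplace noise to a weighted statistic.
The following is proved there about their optimality, where $\beta$ is the failure probability and $\beps$ is the vector of demands.
In the correlated setting, they are PAC-optimal if the rate lies in $[\frac1{2n},\frac14]$, and no lower bound is given for the mean-squared error (MSE).
In the weakly-correlated setting, they are PAC-optimal if the rate is at least $\frac1{2n}$, every demand is at most $1$, and the demands are nearly equal, in the sense that $\mathsf{Var}(e^{-\beps})\lesssim\log^2(k/\beta)/n^2$.
The MSE bounds in that setting are compared only when the minimax MSE for i.i.d.\ data is at least $\frac1{2n}$, and for frequencies they differ by a factor $\log^2k$.

We remove these assumptions and close the gap.
Our main result, Theorem~\ref{thm:wc}, gives the four weakly-correlated rates for every $n$, every $k$, every $\beta\le\frac14$ and every $\beps\in[0,\infty]^n$.
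Public users and users who allow no use of their data are both covered.
The rates can be polynomially smaller than the upper bounds of \cite{CC}.
Theorem~\ref{thm:c} completes the correlated setting in the same generality.
When all demands are very mild, the PAC rate for frequencies drops to zero, and we locate the value of $\beta$ at which it drops within a factor of six.

The authors of \cite{CC} suggested that the restrictions in the weakly-correlated setting might come from the analysis, and that the logarithmic gap could probably be narrowed by a better lower bound.
Better lower bounds are indeed needed, but they are not enough.
Theorem~\ref{thm:gap} shows that HPF, with \emph{any} weights, can be suboptimal by a factor of order $\log k/\log\log k$, even when there are just two privacy levels and both are at most $1$.
The reason is that a rare category can be estimated from the permissive users alone, whereas a common one cannot, and only a few categories can be common.
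Our mechanism learns the rough size of each bin and then weighs the users accordingly.

\textit{Organization:}
Section~\ref{sec:pd} fixes the model and Section~\ref{sec:alg} presents the mechanisms.
Section~\ref{sec:ex} evaluates the rates on examples, and Section~\ref{sec:res} states the optimality theorems.
Sections~\ref{sec:disc} and~\ref{sec:fut} contain further consequences and open questions.
The theorems are proved in the appendices.

\subsection{Related Work}

Heterogeneous DP (HDP) was studied by Alaggan et al.\ \cite{AGK} and Jorgensen et al.\ \cite{JYC}.
Most optimality results concern a population mean and i.i.d.\ data.
Fallah et al.\ \cite{FMMO}, Cummings et al.\ \cite{CEPGZ} and Chaudhuri et al.\ \cite{CMC} found that the weights of a good linear estimator follow the demands up to a cap.
We use these capped weights as a building block.
Chaudhuri et al.\ \cite{CMC} prove minimax optimality by treating the strictest users as private and the others as public, and our lower bounds use the same split.
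More recently, Dong and Ge \cite{DG} treated Gaussian means, Cyffers and Ziani \cite{CZ} compared capped weights with discarding strict users, and Aliakbarpour et al.\ \cite{AFRS} proved high-probability bounds in the local model.
Results for a population do not settle the empirical problems considered here, in which the error can be far below the sampling error.
Correlated demands under add-remove neighbors are studied in \cite{CC2}.

It is known that public samples can remove the dependence on the domain size in private learning \cite{BNS,ABM} and query release \cite{BCMNUW}.
Avent et al.\ \cite{Blender} similarly use a group of more trusting users to find the popular items.
Our first stage builds on this idea.
The new points are that no user needs to be public, that the cap varies from bin to bin, and that the resulting error is optimal for each vector of demands.

Our lower bounds combine packing \cite{HT} with couplings, in the manner of Acharya et al.\ \cite{ASZ}.
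The couplings are designed for a fixed dataset under a random permutation.
For very mild demands we use the staircase noise of Geng and Viswanath \cite{GV}, from whom the exponent $2/3$ in our MSE rates comes, and a variant of the inverse sensitivity mechanism \cite{AD}.

\section{Problem Definition}\label{sec:pd}

\subsection{Notation}

We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and $\Delta_n$ for the probability simplex.
The symbols $\lesssim,\gtrsim,\simeq$ hide universal constants, and $c,C$ are positive universal constants.
Logarithms are natural and ceilings have their usual meaning.
A variable $\xi\sim\Lap(\eta)$ is symmetric with $\pr{|\xi|>z}=e^{-z/\eta}$.
To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.

\subsection{Problem Definition}

The demands $0\le\eps_1\le\dots\le\eps_n\le\infty$ are public.

\begin{definition}[Heterogeneous Differential Privacy]
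A mechanism $M$ is $\beps$-DP if $\pr{M(\bx)\in A}\le e^{\eps_i}\pr{M(\bx')\in A}$ for every event $A$, every $i$ with $\eps_i<\infty$, and all datasets $\bx,\bx'$ that agree outside coordinate $i$.
\end{definition}

In frequency estimation, $k\ge2$, $\bx\in[k]^n$ and $\mu(\bx)_a=\frac1n\sum_i\ind{x_i=a}$.
In mean estimation, $\bx\in[0,1]^n$ and $\mu(\bx)=\frac1n\sum_ix_i$.
The mechanism receives $X=\bx$ in the correlated setting.
In the weakly-correlated setting it receives $X=(x_{\sigma(1)},\dots,x_{\sigma(n)})$ for a uniform permutation $\sigma$.

\begin{definition}[Minimax Rates \cite{CC}]
With infima over $\beps$-DP mechanisms, the PAC and MSE rates are
\[
\cR=\inf_M\sup_{\bx}\inf\big\{\alpha\ge0:\pr{\|M(X)-\mu(\bx)\|_\infty>\alpha}\le\beta\big\},
\qquad
\cE=\inf_M\sup_{\bx}\E\|M(X)-\mu(\bx)\|_\infty^2 .
\]
A superscript $f$ or $m$ indicates the statistic, and a subscript $c$ or $wc$ the setting.
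\end{definition}

Throughout, $0<\beta\le\frac14$, $\ell=\log(1/\beta)$ and $L=\log(k/\beta)$.
\emph{For mean estimation we put $k=1$ in all formulas.}

\subsection{Error Scales}

Our rates are expressed through the $j$ strictest users, for $j\in[n]$. Let
\[
\avg_j=\frac1j\sum_{i\le j}\eps_i,\qquad
V_j=\frac{nj}{n-j},\qquad
H_j=\frac{\log((n-j+1)/\beta)}{\log(n/j)},\qquad
G_j=H_j+\frac1{\avg_j}\log\frac{1+V_j\avg_j^2}{\beta},
\]
and define three functions of $(k,\beta,\beps)$:
\begin{align}
T_C&=1+\max_j\,\min\big\{j,\ L/\avg_j\big\},\nonumber\\
\Tl&=1+\max_j\,\min\big\{j,\ L/\avg_j,\ \sqrt{\ell V_j}\big\},\nonumber\\
T_{WC}&=1+\max_j\,\min\big\{j,\ L/\avg_j,\ \sqrt{\ell V_j},\ G_j\big\}.\label{eq:T}
\end{align}
The maxima run over $j$ with $\avg_j<\infty$, and an empty maximum is $0$.
We set $V_n=G_n=\infty$, and $L/\avg_j=G_j=\infty$ if $\avg_j=0$.
For $k=1$ we have $G_j\ge L/\avg_j$, so $T_{WC}=\Tl$ for mean estimation.

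These scales measure error in numbers of users.
To interpret \eqref{eq:T}, imagine that only the first $j$ users are private.
Ignoring them costs at most $j$, and adding enough noise to protect them costs $L/\avg_j$.
Extrapolating from the other users costs $\sqrt{\ell V_j}$, with no dependence on $k$.
The last option is to let the other users select the large bins, and to count only these bins privately.
This costs $G_j$, in which $H_j$ is roughly the size of the largest bin that the other users might miss entirely.

\section{Algorithm Description}\label{sec:alg}

Fix $T\in\{T_C,\Tl,T_{WC}\}$.
If $T>n$, any output with entries in $[0,1]$ has error less than $T/n$, so we describe the mechanisms for $T\le n$.
In that case $\avg_n>L/T$: either $\avg_n=\infty$, or this follows from the term $j=n$ of the maximum.
Hence for each $\lambda\in(0,L]$ there is a cap $u$ with $\frac1n\sum_i(\eps_i\wedge u)=\lambda/T$.
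Define the \emph{capped weights} $\bv^\lambda$ by
\begin{equation}\label{eq:v}
v_i^\lambda=\frac T\lambda(\eps_i\wedge u),\qquad\text{so that}\qquad
\sum_iv_i^\lambda=n,\qquad \frac\lambda Tv_i^\lambda\le\eps_i .
\end{equation}
A larger $\lambda$ permits less noise, at the price of less uniform weights.

For $\bw\in\Delta_n$, HPF \cite{CC} adds independent $\Lap(2\max_iw_i/\eps_i)$ noise to each of the sums $\sum_iw_i\ind{X_i=a}$, where $0/0=0$.
HPM adds $\Lap(\max_iw_i/\eps_i)$ noise to $\sum_iw_iX_i$.
Both clip the result to $[0,1]$.
We run them with $\bw=\bv^L/n$, taking $T=T_C$ in the correlated setting and $T=\Tl$ in the weakly-correlated setting.

For weakly-correlated frequency estimation we propose Algorithm~\ref{alg:two}.
At most $1/\theta$ bins can have frequency $\theta$ or more.
Such a bin can therefore tolerate noise of scale $T/\log(1/(\beta\theta))$, which may be much larger than $T/L$, and can be given more uniform weights.
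A pilot estimate supplies $\theta$ up to a constant factor.
The last clipping step handles the bins that are too small for the pilot to do so.

\begin{algorithm}[ht]
\caption{Two-Stage Frequency (TSF)}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Input:} $X\in[k]^n$, $\beta$, $\beps$. Use the weights \eqref{eq:v} with $T=T_{WC}$. All noise is drawn afresh.
\STATE \textbf{Stage 1.} For each $a\in[k]$, let $\tilde N_a$ be $\sum_iv_i^L\ind{X_i=a}+\Lap(4T/L)$, clipped to $[0,n]$.
\STATE \textbf{Stage 2.} For each $a$ with $\tilde N_a=0$, set $\hat N_a=0$. For each other $a$:
\STATE \quad let $\lambda_a$ be the largest number $2^p$, $p\in\mathbb Z$, not exceeding $L\wedge\frac16\log\big(n/(\beta\tilde N_a)\big)$;
\STATE \quad let $\hat N_a$ be $\sum_iv_i^{\lambda_a}\ind{X_i=a}+\Lap(4T/\lambda_a)$, clipped to $[0,\,n\wedge2\tilde N_a]$.
\STATE \textbf{return} $(\hat N_1,\dots,\hat N_k)/n$
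\end{algorithmic}
\end{algorithm}

Each cap is found by binary search using the prefix sums of $\beps$, so TSF takes $O((n+k)\log(2n))$ arithmetic operations.
The next lemma is proved in Appendix~\ref{app:priv}.

\begin{lemma}[Privacy Guarantee]\label{lem:priv}
HPF, HPM and TSF are $\beps$-DP.
\end{lemma}

If every demand is so mild that errors far below $1/n$ are possible, Laplace noise is wasteful.
Appendix~\ref{app:low} gives the mechanisms for that regime.

\section{Representative Examples}\label{sec:ex}

Unless all demands are very mild, the PAC rates are of order $T_C/n$ and $T_{WC}/n$ (Section~\ref{sec:res}).
For a common demand $\eps$, both scales equal $1+(n\wedge L/\eps)$, which recovers the classical rate.
Two other cases show the effect of heterogeneity.

\textit{Users who opt out.}
Suppose that $1\le j\le n/2$ users have $\eps_i=0$ and the others are public.
Then $T_C\simeq j$ and $T_{WC}\simeq j\wedge\sqrt{j\ell}$ for every $k$.
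With $j=\sqrt n$ and $\beta=\frac14$, the weakly-correlated rate is of order $n^{-3/4}$ for both statistics.
The upper bound of \cite{CC} is at least the minimum of $\|\bw-\bm1/n\|_1\wedge\|\bw\|_2$ over weights that vanish on the first $j$ users, which is of order $n^{-1/2}$.

\textit{Half of the data public.}
Suppose that $n/2$ users demand $\eps\in[n^{-1/2},1]$ and the others are public.
For $\beta=\frac14$ and $k\ge2$,
\[
T_{WC}\simeq\frac{\log k}{\eps}\wedge\Big(\log n+\frac{\log(1+n\eps^2)}{\eps}\Big),
\qquad
\Tl\simeq\frac{\log k}\eps\wedge\sqrt n .
\]
For $\eps=1$ and a very large domain, these are of order $\log n$ and $\sqrt n$.

\section{Performance Analysis}\label{sec:res}

Very mild demands enter the rates through $\eps_1$ for the mean, and through
\[
S=(k-1)\sum_{i\le k\wedge n}e^{-\eps_i}
\]
for frequencies.
We write $T_C^\circ$ and $T_{WC}^\circ$ for the scales at $\beta=\frac14$.
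Table~\ref{tab:sum} lists the results.
The correction factors in it are of order one as soon as a single user has $\eps_i\le1$.
The underlying upper and lower bounds are stated in Appendix~\ref{app:bounds}.

\begin{table}[ht]
\centering\small
\caption{The eight rates. Rows are labelled by statistic (Frequency or Mean), setting (Correlated or Weakly-correlated) and metric. $\cE_{stat}$ is the minimax MSE for an i.i.d.\ Bernoulli mean under $\beps$-DP.}\label{tab:sum}
\begin{tabular}{lll}
\toprule
Problem & Bounds of \cite{CC} match & Rate for all $\beps$\\
\midrule
F, C, PAC & if $\frac1{2n}\le\cR\le\frac14$ & $T_C/n$, or $0$ for small $S/\beta$\\[2pt]
F, C, MSE & no lower bound given & $(S\wedge1)(T_C^\circ/n)^2$\\[2pt]
M, C, PAC & if $\frac1{2n}\le\cR\le\frac14$ & $(1\wedge e^{-\eps_1}/\beta)\,T_C/n$\\[2pt]
M, C, MSE & no lower bound given & $e^{-2\eps_1/3}(T_C^\circ/n)^2$\\
\midrule
F, W, PAC & for nearly equal demands $\le1$ & $T_{WC}/n$, or $0$ for small $S/\beta$\\[2pt]
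F, W, MSE & up to $\log^2k$, if $\cE_{stat}\ge\frac1{2n}$ & $(S\wedge1)(T_{WC}^\circ/n)^2$\\[2pt]
M, W, PAC & for nearly equal demands $\le1$ & $(1\wedge e^{-\eps_1}/\beta)\,T_{WC}/n$\\[2pt]
M, W, MSE & if $\cE_{stat}\ge\frac1{2n}$ & $e^{-2\eps_1/3}(T_{WC}^\circ/n)^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Minimax Optimality in Correlated Regime}

\begin{theorem}[Minimax Rates in Correlated Setting]\label{thm:c}
Let $n\ge1$, $\beps\in[0,\infty]^n$ and $0<\beta\le\frac14$.

\noindent\textbf{(A) Frequency Estimation:} For $k\ge2$, either $\cR_c^f=0$ or $\cR_c^f\simeq T_C/n$.
The first alternative holds if $S\le\beta/2$ and the second if $S\ge3\beta$.
Moreover, $\cE_c^f\simeq(S\wedge1)(T_C^\circ/n)^2$.

\noindent\textbf{(B) Mean Estimation:} $\cR_c^m\simeq(1\wedge e^{-\eps_1}/\beta)\,T_C/n$ and $\cE_c^m\simeq e^{-2\eps_1/3}(T_C^\circ/n)^2$.
\end{theorem}

For PAC rates between $\frac1{2n}$ and $\frac14$ this is a closed form of the result of \cite{CC}, and in that range the MSE lower bounds follow from Markov's inequality.
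Theorem~\ref{thm:c} adds the remaining ranges.

\subsection{Minimax Optimality in Weakly-correlated Regime}

The following is our main theorem.
It is proved together with Theorem~\ref{thm:c} in Appendix~\ref{app:main}.

\begin{theorem}[Minimax Rates in Weakly-correlated Setting]\label{thm:wc}
Let $n\ge1$, $\beps\in[0,\infty]^n$ and $0<\beta\le\frac14$.

\noindent\textbf{(A) Frequency Estimation:} For $k\ge2$, either $\cR_{wc}^f=0$ or
\[
\cR_{wc}^f\simeq\frac{T_{WC}}n .
\]
The first alternative holds if $S\le\beta/2$ and the second if $S\ge3\beta$. Moreover,
\[
\cE_{wc}^f\simeq(S\wedge1)\Big(\frac{T_{WC}^\circ}n\Big)^2 .
\]
\textbf{(B) Mean Estimation:}
\[
\cR_{wc}^m\simeq\Big(1\wedge\frac{e^{-\eps_1}}\beta\Big)\frac{T_{WC}}n,
\qquad
\cE_{wc}^m\simeq e^{-2\eps_1/3}\Big(\frac{T_{WC}^\circ}n\Big)^2 .
\]
\end{theorem}

In particular, if $\eps_1\le1$, then TSF is order optimal for frequencies, and HPM with capped weights is order optimal for the mean.
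The next theorem, proved in Appendix~\ref{app:gap}, measures what is lost by using the same weights for all bins.

\begin{theorem}[Suboptimality of Weighted Histograms]\label{thm:gap}
Let $k\ge16$ and consider the weakly-correlated setting.

\noindent\textbf{(A)} For every $\beps$, HPF with suitable weights has PAC error $\lesssim\Tl/n$, and $\Tl\lesssim\frac{\log k}{\log\log k}\,T_{WC}$.

\noindent\textbf{(B)} Let $n\ge\log^4k$ be even and $\beta=\frac1{200}$.
Let half of the users demand $\log(k)/\sqrt n$ and the others demand $1$. Then
\[
\cR_{wc}^f\vee\sqrt{\cE_{wc}^f}\lesssim\frac{\log\log k}{\log k}\cdot\frac1{\sqrt n},
\]
while for every $\bw\in\Delta_n$ the worst-case PAC error and root-MSE of HPF are $\gtrsim1/\sqrt n$.
\end{theorem}

\section{Extended Discussion}\label{sec:disc}

A server may not know which setting applies, and \cite{CC} proposes a heuristic for this situation.
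Our rates show that whether one mechanism can serve both settings depends on the metric.

\textit{Adaptation is possible under PAC error.}
Run our mechanisms for the two settings, each with demands $\beps/2$.
This at most doubles $T_C$ and $T_{WC}$.
By Theorem~\ref{thm:ub} with $r=4$, they are accurate to radii $\alpha_C\lesssim T_C/n$ and $\alpha_{WC}\lesssim T_{WC}/n$ in their respective settings, each with failure probability at most $\beta/2$.
Clip every coordinate of the second output to within $\alpha_C$ of the first.
Whenever the first output is accurate, the result has error at most $2\alpha_C$, and is no worse than the second output.
The guarantee for the first output holds on every dataset, so it also holds after a permutation.
Thus one $\beps$-DP mechanism attains both $T_C/n$ and $T_{WC}/n$ up to constants.

\textit{Adaptation is impossible under MSE.}
Let half of the users demand $n^{-3/4}$ and the others be public, so that $\cE_c^m\simeq n^{-1/2}$ and $\cE_{wc}^m\simeq n^{-1}$.
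We use a standard super-efficiency argument (cf.\ \cite{AD}).
Suppose that $M$ has MSE at most $K^2n^{-1/2}$ on every dataset, with $K$ fixed and $n$ large.
In any $\bx\in\{0,1\}^n$, flip $\lceil4Kn^{3/4}\rceil$ private entries that share a value.
This moves the mean by at least $4Kn^{-1/4}$ and changes output probabilities by a factor of at most $e^{4K+1}$.
On the new dataset, $M$ is within $2Kn^{-1/4}$ of the new mean with probability at least $\frac34$.
Its MSE on $\bx$ is therefore at least $3K^2e^{-4K-1}n^{-1/2}$.
As this holds for every binary $\bx$, the mechanism misses $\cE_{wc}^m$ by a factor of order $\sqrt n$.

\section{Future Work}\label{sec:fut}

We have not optimized constants, and we have not tested TSF on data.
The comparison in Theorem~\ref{thm:gap} concerns orders of growth, so the domain size at which a second stage pays off in practice remains to be determined.
For $\beta/2<S<3\beta$ we do not decide whether exact recovery of the histogram is possible.
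It would also be interesting to find the analogue of \eqref{eq:T} under approximate DP or for other norms.

\appendix

\section{Upper and Lower Bounds}\label{app:bounds}

\subsection{Upper Bounds}

One tail bound serves for both error metrics.

\begin{theorem}[Upper Bound]\label{thm:ub}
For every dataset $\bx$ and every $r\ge1$,
\[
\pr{\|M(X)-\mu(\bx)\|_\infty>CrT/n}\le20\beta^r
\]
in each of the following cases, with the weights of Section~\ref{sec:alg}.

\noindent\textbf{(A) Correlated Setting:} $M$ is HPF or HPM, and $T=T_C$.

\noindent\textbf{(B) Weakly-correlated Setting:} $M$ is HPF or HPM, and $T=\Tl$; or $M$ is TSF, and $T=T_{WC}$.
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}[Lower Bound]\label{thm:lb}
For both statistics, $T_C\lesssim1+n\cR_c$ and $T_{WC}\lesssim1+n\cR_{wc}$.
\end{theorem}

The additive constant in Theorem~\ref{thm:lb} is dealt with by the next result.

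\begin{theorem}[Errors below $1/n$]\label{thm:low}
The following hold in both settings.

\noindent\textbf{(A) Frequency Estimation:} Every $\beps$-DP mechanism has, on some dataset, error at least $\frac1{2n}$ with probability at least $S/(2+S)$.
If $S\le\frac14$, there is an $\beps$-DP mechanism that on every dataset is exact with probability at least $1-2S$ and has MSE $\lesssim S/n^2$.

\noindent\textbf{(B) Mean Estimation:} $n\cR^m\gtrsim1\wedge e^{-\eps_1}/\beta$ and $n^2\cE^m\gtrsim e^{-2\eps_1/3}$.
If $\eps_1\ge\log4$, then also $n\cR^m\le2e^{-\eps_1}/\beta$ and $n^2\cE^m\lesssim e^{-2\eps_1/3}$.
\end{theorem}

Three facts are used repeatedly.
First, a guarantee in the correlated setting implies the same guarantee in the weakly-correlated setting.
The latter in turn holds on average over any exchangeable random dataset $X$, since permuting $X$ does not change its law.
Second, changing one coordinate at a time gives
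\begin{equation}\label{eq:group}
\KL\big(M(\bx)\,\|\,M(\bx')\big)\le\sum_{i:\,x_i\ne x_i'}\eps_i .
\end{equation}
Third, we use Hoeffding's comparison theorem \cite[Theorem 4]{Hoeffding}.
If $Z$ and $Z'$ are sums of $N$ draws from a finite list of reals, without and with replacement respectively, then $\E\phi(Z)\le\E\phi(Z')$ for every convex $\phi:\mathbb R\to\mathbb R$.

\section{Proof of Lemma~\ref{lem:priv}}\label{app:priv}

\begin{proof}
Shifting $\Lap(\eta)$ noise by $d$ changes its log-density by at most $|d|/\eta$, and changing one user's datapoint affects at most two bins.
This proves the claim for HPF and HPM, as in \cite{CC}.
In Stage 1 of TSF, user $i$ loses at most $2v_i^LL/(4T)\le\eps_i/2$ by \eqref{eq:v}.
Given the output of Stage 1, all $\lambda_a$ are fixed, and each of the two affected bins costs at most $v_i^{\lambda_a}\lambda_a/(4T)\le\eps_i/4$.
The losses add to at most $\eps_i$, and clipping is post-processing.
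\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}

We may assume $T\le n$.
Fix $\lambda\in(0,L]$ and its cap $u$, and let $j$ be the number of users with $\eps_i<u$.
Since $\avg_n>\lambda/T$, we have $j<n$.
Put $m=n-j$ and $\rho=j/m$.
The weights $v_i^\lambda$ are non-negative and non-decreasing, they have mean $1$, and the last $m$ of them are equal.
So the last $m$ weights lie in $[1,n/m]$, and the first $j$ have mean at most $1$. Hence
\begin{equation}\label{eq:wprop}
-1\le v_i^\lambda-1\le\rho,\qquad
\Big|\sum_i(v_i^\lambda-1)y_i\Big|\le j\ \text{ for all }\bm y\in[0,1]^n,\qquad
T\avg_j\le\lambda\ \text{ if }j\ge1 .
\end{equation}
The middle bound holds because the positive and the negative parts of $\bv^\lambda-\bm1$ have the same sum, which is at most $j$.
The last bound gives $L/\avg_j\ge T$.
But the minimum at index $j$ in the definition of $T$ is less than $T$, so \emph{one of its other entries is less than $T$}.
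This drives the following lemma.

\begin{lemma}[Sampling Error]\label{lem:samp}
Let $T\in\{\Tl,T_{WC}\}$, and let $Z$ be the sum of $N\ge1$ entries drawn without replacement from $\bv^\lambda-\bm1$.
Put $\theta=N/n$ and $\Lambda=\log(1/(\beta\theta))$. For $z\ge T$,
\[
\pr{|Z|\ge z}\le2\exp(-c\Lambda z/T),
\]
provided that \textup{(a)} $T=\Tl$, or \textup{(b)} $z\ge N/4$, or \textup{(c)} $\lambda\le\Lambda/3$.
\end{lemma}

\begin{proof}
If $j<T$, the probability is zero by \eqref{eq:wprop}.
So let $j\ge T$.
Then $\ell V_j\le T^2$ or $G_j\le T$, and under (a) the first of these holds.

A single draw is centered and lies in $[-1,\rho]$.
Its variance is thus at most $\rho$, and its absolute value is at most $B=1\vee\rho$.
Note that $N\rho=\theta V_j$.
Hoeffding's comparison and Bennett's bound \cite{Bennett} give, for all real $\eta$,
\begin{equation}\label{eq:mgf}
\log\E e^{\eta Z}\le\frac{N\rho}{B^2}\big(e^{|\eta|B}-1-|\eta|B\big).
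\end{equation}
Optimizing the Chernoff bound and using $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$ for $y\ge0$, we get
\[
\pr{|Z|\ge z}\le2\exp\Big(-\frac{\psi z}{2T}\Big),\qquad
\psi=\frac TB\log\Big(1+\frac{Bz}{\theta V_j}\Big).
\]
It remains to show that $\psi\gtrsim\Lambda$.
We use that $y\mapsto y\log(1+A/y)$ is increasing for $A>0$, and that $yy'\gtrsim y+y'$ when $y,y'\gtrsim1$.

\emph{Case 1: $\ell V_j\le T^2$.}
From $\ell T\le\ell j\le\ell V_j$ we get $\ell\le T$.
Also $\ell\rho=\ell V_j/n\le T^2/n\le T$.
So $T/B\ge\ell$, and
\[
\psi\ge\frac TB\log\Big(1+\frac BT\cdot\frac\ell\theta\Big)\ge\ell\log(1+1/\theta)\gtrsim\Lambda .
\]

\emph{Case 2: $G_j\le T$, and \textup{(b)} or \textup{(c)} holds.}
Since $H_j\le T$ and $n/j=1+1/\rho$,
\begin{equation}\label{eq:H}
\frac T\rho\ge T\log(1+1/\rho)\ge\log\frac{m+1}\beta .
\end{equation}
In particular $T\ge B$.

Assume (b) and $\rho\le1$.
Then $m\ge n/2$, so $(m+1)^2\ge n\ge1/\theta$. By concavity and \eqref{eq:H},
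\[
\psi\ge T\log\Big(1+\frac1{4\rho}\Big)\ge\frac T4\log(1+1/\rho)\ge\frac14\log\frac{m+1}\beta\ge\frac\Lambda8 .
\]
Assume (b) and $\rho>1$.
Then $2mz\ge2m\rho=2j>n$. By \eqref{eq:H} and $z/N\ge\frac14$,
\[
\psi\ge\log\frac{m+1}\beta\cdot\log\Big(1+\frac zN\Big)
\gtrsim\log\frac{m+1}\beta+\log\Big(1+\frac{2z}N\Big)
\ge\log\frac{2mz}{\beta N}\ge\Lambda .
\]
Finally assume (c), and let $y=T\avg_j\le\lambda$.
The bound $G_j\le T$ gives $\ell+\log(1+V_jy^2/T^2)\le y$.
Thus $1\le\ell\le y\le\Lambda/3$ and $V_j\le T^2e^{\Lambda/3}$.
As $\theta=e^{\ell-\Lambda}\le e^{-2\Lambda/3}$, we obtain $\theta V_j\le T^2e^{-\Lambda/3}$. Since $T/B\ge1$,
\[
\psi\ge\frac TB\log\Big(1+\frac BTe^{\Lambda/3}\Big)\ge\log(1+e^{\Lambda/3})\ge\Lambda/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We start with frequency estimation.
Consider a bin with count $N$, and define $\theta,\Lambda$ as above, with $\Lambda=\infty$ if $N=0$.
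Let $\hat N$ be $n$ times the output for this bin.
It suffices to prove, for some $c\le1$, that
\begin{equation}\label{eq:bin}
\pr{|\hat N-N|>12z}\le10\exp\big(-c(L\wedge\Lambda)z/T\big)\qquad\text{for all }z\ge T .
\end{equation}
Indeed, $e^{-(L\wedge\Lambda)}=\beta(\theta\vee\frac1k)$.
For $z=rT/c$ the right side is therefore at most $10\beta^r(\theta\vee\frac1k)$, and these bounds sum over the bins to at most $20\beta^r$.

Let $Z^\lambda$ be the weighted count of the bin under $\bv^\lambda$, minus $N$.
It vanishes if $N=0$.
Otherwise, in the weakly-correlated setting, it has the law considered in Lemma~\ref{lem:samp}.

\emph{HPF.}
The error $|\hat N-N|$ is at most $|Z^L|+|\xi|$, where $\xi$ is Laplace with scale at most $2T/L$.
If $T=T_C$, the observation after \eqref{eq:wprop} forces $j<T$, so $|Z^L|<T$ on every dataset.
If $T=\Tl$, Lemma~\ref{lem:samp}(a) applies.
Both cases give \eqref{eq:bin}.

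\emph{TSF.}
Let $\xi,\xi'$ be the noise added to this bin in the two stages.
Put $D=|\tilde N-N|\le|Z^L|+|\xi|$.

Suppose that $D>N/2$.
Since $0\le\hat N\le2\tilde N$, the error is at most $2N+2D\le6D$.
An error above $12z$ then implies $D>2(z\vee N/4)$, so $|Z^L|\ge z\vee N/4$ or $|\xi|>z$.
By Lemma~\ref{lem:samp}(b), this has probability at most $2e^{-c\Lambda z/T}+e^{-Lz/(4T)}$.

Suppose that $D\le N/2$.
If $N=0$, the output is exact.
Otherwise $N/2\le\tilde N\le3N/2$, so $\log(n/(\beta\tilde N))$ is within $\log2\le\Lambda/2$ of $\Lambda$.
The selected value $\lambda_a$ is thus a power of two in
\[
\Big(\tfrac12\big(L\wedge\tfrac\Lambda{12}\big),\ L\wedge\tfrac\Lambda4\Big].
\]
This interval is deterministic and contains at most three powers of two, each satisfying condition (c).
A union bound over them accounts for the dependence of $\lambda_a$ on the permutation.
The clipping interval contains $N$, so the error is at most $|Z^{\lambda_a}|+|\xi'|$.
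Given $X$ and Stage 1, the scale of $\xi'$ is at most $96T/(L\wedge\Lambda)$.
This case therefore contributes probability at most $6e^{-c\Lambda z/T}+e^{-(L\wedge\Lambda)z/(96T)}$.
Adding the two cases proves \eqref{eq:bin}.

\emph{HPM.}
Here $n$ times the error is at most $|Z|+|\xi|$, where $Z=\sum_i(v_i^L-1)X_i$ and $\xi$ is Laplace with scale at most $T/\ell$.
If $T=T_C$, then $|Z|<T$ as before.
In the weakly-correlated setting, $\E e^{\eta Z}$ is convex in $\bx\in[0,1]^n$, so it is largest at a binary dataset.
Hence \eqref{eq:mgf} holds with $N=n$.
The proof of Lemma~\ref{lem:samp}(a) uses only \eqref{eq:wprop} and \eqref{eq:mgf}, and it gives $\pr{|Z|\ge z}\le2e^{-c\ell z/T}$ for $z\ge T$.
In both cases, take $z=rT/c$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}

Let $M$ be an $\beps$-DP mechanism whose error exceeds $\alpha$ with probability at most $\beta$, for every dataset, in the setting considered.
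Put $t=\lfloor2n\alpha\rfloor+1$, so that closed balls of radius $\alpha$ with centers $t/n$ apart are disjoint.
Fix $j$ with $\avg_j<\infty$, and write
\[
m=n-j,\qquad y=t\avg_j .
\]
Thus $y$ is the expected total demand of a uniform $t$-subset of $[j]$.
We give two ways to hide $t$ datapoints among the first $j$ users.
The first places them there deliberately, and shows that this is hard to tell from a uniform permutation.

\begin{lemma}[Planted Users]\label{lem:plant}
There is a universal $c_0>0$ with the following property.
Let $t\le j/2$ and $2\le s\le k\vee2$.
In the weakly-correlated setting, assume also that $2st^2/V_j\le c_0\ell$.
Then $y\gtrsim\log(s/\beta)$.
\end{lemma}

\begin{proof}
Use $s$ symbols, which are $s$ of the bins, or the values $0$ and $1$ for the mean.
Fix a list of $n-t$ symbols that contains each symbol at least $\lfloor(n-t)/s\rfloor$ times.
Let $\bx^b$ be this list followed by $t$ copies of the symbol $b$.
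The closed balls $\cB_b$ of radius $\alpha$ around $\mu(\bx^b)$ are disjoint.

Choose a uniform $t$-subset $W\subseteq[j]$, and arrange the list uniformly on $[n]\setminus W$.
Let $X^b$ be the result of writing $b$ on $W$.
Let $Q_b$ be the law of $X^b$, and let $P_b$ be the law of a uniform permutation of $\bx^b$. We claim that
\begin{equation}\label{eq:kl}
\KL(Q_b\|P_b)\le2st^2/V_j .
\end{equation}
Let $N_0$ be the number of copies of $b$ in the list, and $N=N_0+t$.
For an arrangement of $\bx^b$, let $h$ be the number of copies of $b$ among the first $j$ users.
The law $Q_b$ arises from a uniform permutation by conditioning the $t$ appended copies to land in $[j]$.
By Bayes' rule,
\[
\frac{dQ_b}{dP_b}=\frac{\binom ht/\binom Nt}{\binom jt/\binom nt}
=\prod_{i=0}^{t-1}\frac{(h-i)(n-i)}{(N-i)(j-i)} .
\]
Under $Q_b$ we have $h\ge t$ and $\E h=N-mN_0/(n-t)$. Applying $\log w\le w-1$ to each factor gives
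\[
\KL(Q_b\|P_b)\le\sum_{i=0}^{t-1}\frac{m(N-i)-mN_0\frac{n-i}{n-t}}{(N-i)(j-i)}
\le\sum_{i=0}^{t-1}\frac{m(t-i)}{(N-i)(j-i)}\le\frac{mt^2}{(N_0+1)j} .
\]
Since $N_0+1\ge(n-t)/s\ge n/(2s)$, this proves \eqref{eq:kl}.

In the correlated setting, redefine $P_b=Q_b$.
Write $\tilde P_b,\tilde Q_b$ for the laws of the output of $M$ on inputs drawn from $P_b,Q_b$.
In both settings we now have $\tilde P_b(\cB_b)\ge1-\beta$ and $\KL(Q_b\|P_b)\le c_0\ell$.
For all symbols $a,b$,
\begin{equation}\label{eq:three}
\KL(\tilde Q_b\|\tilde P_b)\le c_0\ell,\qquad
\KL(\tilde Q_a\|\tilde Q_b)\le y,\qquad
\KL(\tilde Q_a\|\tilde P_b)\le c_0\ell+y .
\end{equation}
The first bound is data processing.
The second follows from convexity and \eqref{eq:group}, because $X^a$ and $X^b$ agree outside $W$.
For the third, compare the pair $(X^b,M(X^a))$ with the pair $(X,M(X))$, where $X\sim P_b$.
By the chain rule, convexity and \eqref{eq:group}, their divergence is at most $\KL(Q_b\|P_b)+\E\sum_{i\in W}\eps_i$.
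Then discard the first coordinate.

Let $d(\cdot\|\cdot)$ be the binary divergence.
The ratio $d(\frac13\|\beta)/\ell$ is continuous and positive on $(0,\frac14]$, and tends to $\frac13$ as $\beta\to0$.
Choose $c_0$ so that this ratio is at least $2c_0$.
Then $\KL(\nu\|\nu')\ge2c_0\ell$ whenever some event has probability at least $\frac13$ under $\nu$ and at most $\beta$ under $\nu'$.

The first bound in \eqref{eq:three} now shows that $\tilde Q_b(\cB_b)>\frac23$ for every $b$.
For $a\ne b$ we have $\tilde P_b(\cB_a)\le\beta$, so the third bound gives $y\ge c_0\ell$.
Finally, for a fixed $b$, some $a$ has $\tilde Q_b(\cB_a)\le1/s$.
The second bound then gives $y\ge\frac23\log s-\log2$.
Together these imply $y\gtrsim\ell+\log s$.
\end{proof}

The second way waits for the permutation to put an entire small group among the first $j$ users.

\begin{lemma}[Hidden Group]\label{lem:hide}
In weakly-correlated frequency estimation, suppose that $j<n$, $t\le j/32$ and $t\le H_j/5$.
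Then $y\ge\frac12\log k-\log2$.
\end{lemma}

\begin{proof}
Choose a uniformly random sequence of $\lfloor n/t\rfloor$ disjoint groups of $t$ users.
Give each group an independent uniform label in $[k]$, and give the remaining users the label $1$.
The resulting dataset is exchangeable.
Let $U$ be the number of groups contained in $[j]$, and put $g=t\log(n/j)$.

A given group lies in $[j]$ with probability
\[
q=\prod_{i=0}^{t-1}\frac{j-i}{n-i}\ge(1+2m/j)^{-t}\ge e^{-2g}.
\]
Since $g\ge tm/n$, we have $n/t\ge m/g\ge(m+1)e^{-g}/2$.
Also $n/t\ge32$, and the geometric mean of these bounds gives $n/t\ge4\sqrt{m+1}\,e^{-g/2}$.
By assumption $g\le\frac15\log\frac{m+1}\beta$. Therefore
\[
\E U\ge\frac{nq}{2t}\ge2\sqrt{m+1}\,e^{-5g/2}\ge2\sqrt\beta\ge4\beta .
\]
Two given groups both lie in $[j]$ with probability $\prod_{i<2t}\frac{j-i}{n-i}\le q^2$.
So $\E U^2\le\E U+(\E U)^2$, and Cauchy--Schwarz gives $\pr{U>0}\ge4\beta/(1+4\beta)\ge2\beta$.

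On $\{U>0\}$, let $W$ be the first group contained in $[j]$.
By symmetry, $W$ is conditionally a uniform $t$-subset of $[j]$.
Condition further on all the groups, and on all labels except that of $W$.
This label is uniform on $[k]$, and any output with error at most $\alpha$ identifies it.
By \eqref{eq:group} and Fano's inequality, the conditional failure probability is at least $1-(\sum_{i\in W}\eps_i+\log2)/\log k$. Averaging gives
\[
\beta\ge\pr{U>0}\Big(1-\frac{y+\log2}{\log k}\Big).
\]
The term in parentheses is therefore at most $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We show that the minimum at index $j$ in the definition of $T_C$ or $T_{WC}$ is $\lesssim t$.
The theorem follows by letting $\alpha$ decrease to the minimax rate.
Fix $C_0\ge32$ with $c_0C_0^2\ge4$.
We may assume $j\ge C_0t$.

In the correlated setting, Lemma~\ref{lem:plant} with $s=k\vee2$ gives $L/\avg_j\lesssim t$.

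In the weakly-correlated setting we may also assume $\sqrt{\ell V_j}\ge C_0t$.
Then Lemma~\ref{lem:plant} applies with
\[
s=(k\vee2)\wedge\Big\lfloor\frac{c_0\ell V_j}{2t^2}\Big\rfloor\ge2 .
\]
If $s=k\vee2$, we again get $L/\avg_j\lesssim t$.
This covers mean estimation and the index $j=n$.
Otherwise the lemma gives $y\gtrsim\ell+\log(1+V_j/t^2)$, and so
\[
\log\frac{1+V_j\avg_j^2}\beta\le\ell+\log(1+V_j/t^2)+\log(1+y^2)\lesssim y .
\]
Thus $G_j-H_j\lesssim t$.
If $H_j\le5t$, then $G_j\lesssim t$.
If $H_j>5t$, then Lemma~\ref{lem:hide} and $y\gtrsim\ell$ give $y\gtrsim L$, that is, $L/\avg_j\lesssim t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\begin{proof}
If $\eps_1=\infty$, the statistic can be released exactly, so assume $\eps_1<\infty$.
Our lower bounds use i.i.d.\ datasets and our upper bounds hold on every dataset, so both apply in both settings.

\textbf{(A)} \emph{Lower bound.}
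Let $p(\bx)$ be the probability that $M(\bx)$ has error less than $\frac1{2n}$.
Call $i$ a \emph{leader} of $\bx$ if no earlier user is in bin $x_i$.
Let $\bx^{i\to b}$ be $\bx$ with user $i$ moved to bin $b$.
For leaders $i$ and bins $b\ne x_i$, the vectors $\mu(\bx^{i\to b})$ differ from each other and from $\mu(\bx)$.
The open balls of radius $\frac1{2n}$ around all these vectors are disjoint, so privacy gives
\[
1-p(\bx)\ge\sum_{i\text{ leader}}\ \sum_{b\ne x_i}e^{-\eps_i}p(\bx^{i\to b}).
\]
Average over $\bx\in[k]^n$, and let $\bar p$ be the average of $p$.
For a given $i$, each dataset $\bx'$ occurs on the right at least $(k-i)_+$ times, once for every $x_i\notin\{x_1',\dots,x_i'\}$. Hence
\[
1-\bar p\ge\bar p\sum_{i\le k\wedge n}(k-i)e^{-\eps_i}\ge\bar pS/2 .
\]
The last step is Chebyshev's sum inequality for the non-increasing sequences $k-i$ and $e^{-\eps_i}$, $i\in[k]$, the second padded with zeros if $k>n$.
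So $1-\bar p\ge S/(2+S)$.

\emph{Upper bound.}
Let $h(\bx)=n\mu(\bx)$.
For a histogram $h$ with total $n$, let $\delta(\bx,h)$ be the least value of $\sum_{i:x_i\ne x_i'}\eps_i$ over datasets $\bx'$ with $h(\bx')=h$.
Output $h/n$ with probability $e^{-\delta(\bx,h)}$ for each $h\ne h(\bx)$, and output $\mu(\bx)$ with the remaining probability.

To bound these probabilities, let $i(a)$ be the leader in an occupied bin $a$.
A histogram with $\|h-h(\bx)\|_1=2r$ is obtained by $r$ unit moves, from bins $a_1,\dots,a_r$ that lose mass to bins that gain mass.
Any dataset with this histogram must change at least as many users of each bin as that bin loses, so $\delta(\bx,h)\ge\sum_{l\le r}\eps_{i(a_l)}$.
The total probability of these histograms is therefore at most
\[
\Big((k-1)\sum_{a\text{ occupied}}e^{-\eps_{i(a)}}\Big)^r\le S^r .
\]
The probability of an inexact output is at most $S/(1-S)\le2S\wedge\frac13$, so the mechanism is well defined.
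Its MSE is at most $n^{-2}\sum_{r\ge1}r^2S^r\lesssim S/n^2$.

For privacy, let $\bx\ne\bx'$ differ only at user $i$.
If $h\notin\{h(\bx),h(\bx')\}$, use $\delta(\bx',h)\le\delta(\bx,h)+\eps_i$ and the symmetric inequality.
The histogram $h(\bx)$ has probability in $[\frac23,1]$ under $\bx$ and in $[e^{-\eps_i},\frac13]$ under $\bx'$, so the ratio lies in $[1,e^{\eps_i}]$.
The histogram $h(\bx')$ is handled symmetrically.

\textbf{(B)} \emph{Lower bounds.}
Let the $X_i$ be i.i.d.\ uniform on the grid $\{0,\frac1K,\dots,1\}$, and put $Y=nM(X)-\sum_{i\ge2}X_i$.
Then $Y-X_1=n(M(X)-\mu(X))$.
Let $P_a$ be the law of $Y$ given $X_1=a$, so that $P_a\ge e^{-\eps_1}P_b$ for all grid points $a,b$.
The intervals $I_b=(b-\frac1{2K},b+\frac1{2K})$ are disjoint.
With $\bar p$ the average of $P_b(I_b)$, it follows that $1-\bar p\ge Ke^{-\eps_1}\bar p$.

For $K=\lceil2\beta e^{\eps_1}\rceil$ we get $1-\bar p\ge2\beta/(1+2\beta)>\beta$.
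Hence $n\cR^m\ge\frac1{2K}\gtrsim1\wedge e^{-\eps_1}/\beta$.

For the MSE, take $K=\lceil e^{\eps_1/3}\rceil$.
If $\bar p\le\frac12$, then $\E(Y-X_1)^2\ge1/(8K^2)$.
Otherwise, note that $|Y-a|\ge|a-b|/2$ on $\{Y\in I_b\}$, and that $\sum_a(a-b)^2\ge(K+1)/12$. Thus
\[
\E(Y-X_1)^2\ge\frac{e^{-\eps_1}}{K+1}\sum_bP_b(I_b)\sum_a\frac{(a-b)^2}4\ge\frac{Ke^{-\eps_1}}{96}.
\]
Both bounds are $\gtrsim e^{-2\eps_1/3}$.

\emph{Upper bounds.}
We use staircase noise \cite{GV}.
For $\gamma>0$, let $r(\xi)$ be the least integer $r\ge0$ with $|\xi|\le\gamma+r$.
Release $\mu(\bx)+\xi/n$, clipped to $[0,1]$, where $\xi$ has density proportional to $e^{-\eps_1r(\xi)}$.
A shift of $\xi$ by at most $1$ changes $r(\xi)$ by at most $1$, so every user receives privacy level $\eps_1$.
For $r\ge1$ we have $\pr{r(\xi)=r}\le e^{-r\eps_1}/\gamma$.
Since $e^{-\eps_1}\le\frac14$, this gives $\pr{|\xi|>\gamma}\le2e^{-\eps_1}/\gamma$, and $\E\xi^2\lesssim\gamma^2+e^{-\eps_1}/\gamma$ when $\gamma\le1$.
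Take $\gamma=2e^{-\eps_1}/\beta$ for the PAC error and $\gamma=e^{-\eps_1/3}$ for the MSE.
\end{proof}

\section{Proof of Theorem~\ref{thm:c} and Theorem~\ref{thm:wc}}\label{app:main}

\begin{proof}
Let $T$ be $T_C$ or $T_{WC}$ according to the setting, and let $T^\circ$ be its value at $\beta=\frac14$. We have
\begin{equation}\label{eq:sand}
n\cR\lesssim T\lesssim1+n\cR,\qquad n^2\cE\lesssim(T^\circ)^2\lesssim1+n^2\cE .
\end{equation}
The bound $n\cR\lesssim T$ is Theorem~\ref{thm:ub} with $r=4$, since $20\beta^4\le\beta/2$.
Integrating the same tail bound at $\beta=\frac14$ gives $n^2\cE\lesssim(T^\circ)^2$.
The other two bounds follow from Theorem~\ref{thm:lb}, using that $\cR\le2\sqrt\cE$ at $\beta=\frac14$ by Markov's inequality.
We also note that $1\le T\le1+L/\eps_1$.

\textbf{(A)}
If $\cR^f<\frac1{2n}$, rounding the output to multiples of $1/n$ shows that $\cR^f=0$.
Otherwise \eqref{eq:sand} gives $\cR^f\simeq T/n$.
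If $S\le\beta/2$, then $\cR^f=0$ by Theorem~\ref{thm:low}(A).
If $S\ge3\beta$, then $S/(2+S)>\beta$, and the same theorem gives $\cR^f\ge\frac1{2n}$.

Theorem~\ref{thm:low}(A) also gives $n^2\cE^f\gtrsim S\wedge1$.
If $S>\frac14$, the MSE formula follows from \eqref{eq:sand}.
If $S\le\frac14$, then $e^{\eps_1}\ge4(k-1)\ge\sqrt{4k}$, so $T^\circ\le3$.
In that case Theorem~\ref{thm:low}(A) gives $n^2\cE^f\simeq S$, as required.

\textbf{(B)}
If $\eps_1\le\ell$, then $1\wedge e^{-\eps_1}/\beta=1$ and Theorem~\ref{thm:low}(B) gives $n\cR^m\gtrsim1$.
So $n\cR^m\simeq T$ by \eqref{eq:sand}.
If $\eps_1>\ell$, then $T\le2$ and Theorem~\ref{thm:low}(B) gives $n\cR^m\simeq e^{-\eps_1}/\beta$.
Likewise, if $\eps_1\le\log4$, then $e^{-2\eps_1/3}\simeq1$ and $n^2\cE^m\gtrsim1$, so \eqref{eq:sand} applies.
If $\eps_1>\log4$, then $T^\circ\le2$ and $n^2\cE^m\simeq e^{-2\eps_1/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

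\begin{proof}
\textbf{(A)}
The error bound is part of Theorem~\ref{thm:ub}.
Let $\kappa=\log k/\log\log k\ge\sqrt{\log k}$.
Fix $j$ with $G_j<\infty$, and put $\zeta=V_j\avg_j^2$.
If $\zeta\ge\log k$, then $L\le\kappa(\ell+\log(1+\zeta))$, so $L/\avg_j\le\kappa G_j$.
If $\zeta<\log k$, then $\sqrt{\ell\zeta}\le\kappa\ell$, so $\sqrt{\ell V_j}\le\kappa G_j$.
Hence $\Tl\le\kappa T_{WC}$.

\textbf{(B)}
Let $\eps_0=\log(k)/\sqrt n$ and $\beta\in\{\frac1{200},\frac14\}$.
For $j\le3n/4$ we have $V_j\le3n$ and $H_j\lesssim\log n$.
Writing $\avg_j=\omega\eps_0$ with $\omega\ge1$,
\[
G_j\le H_j+\frac{\ell+\log(1+3\log^2k)+2\log\omega}{\omega\eps_0}\lesssim\log n+\frac{\log\log k}{\eps_0}.
\]
For $j>3n/4$ we have $\avg_j\ge\frac13$, so $L/\avg_j\lesssim\log k$.
Both $\log n$ and $\log k$ are $\lesssim n^{1/4}\le1/\eps_0$.
Thus $T_{WC}\lesssim(\log\log k)/\eps_0$, and Theorem~\ref{thm:wc} gives the claimed upper bounds.

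Now run HPF with weights $\bw$ on a dataset with $n/2$ points in each of bins $1$ and $2$.

Suppose first that $w_i\ge\frac1{2n}$ for some $i\le n/2$.
The noise scale is then at least $1/(\sqrt n\log k)$.
Each of the $k-2$ empty bins independently has output at least $1/(2\sqrt n)$ with probability at least $1/(2\sqrt k)$.
For $k\ge16$, at least one of them does so with probability at least $\frac12$.

Suppose instead that $w_i<\frac1{2n}$ for all $i\le n/2$.
Then $A=\sum_i(nw_i-1)^2\ge n/8$.
Before noise is added, the estimate of bin $1$ is $\frac12+Z/n\in[0,1]$, where $Z$ is the sum of $n/2$ draws without replacement from $n\bw-\bm1$.
The variance formula for such sampling gives $\E Z^2=nA/(4(n-1))\ge A/4$.
Hoeffding's comparison gives $\E Z^4\le A^2/2+3A^2/4$.
By the Paley--Zygmund inequality,
\[
\pr{Z^2\ge A/8}\ge\frac{(\E Z^2)^2}{4\,\E Z^4}\ge\frac1{80}.
\]
With conditional probability at least $\frac12$, the noise is zero or has the sign of $Z$, and then the clipped output has error at least $|Z|/n$.

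In both cases the error is at least $1/(8\sqrt n)$ with probability at least $\frac1{160}>\frac1{200}$.
This proves the claims for the PAC error and for the MSE.
\end{proof}

\end{document}
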